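# A Sybil-Proof Marketplace for Data: Nearly Shapley Payments in Diffuse Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Dahleh and Sarkar observed that a data seller can inflate her Shapley payment by replication. They deterred this with an exponential penalty and asked how much revenue a robust rule can distribute. We show that the exponential loss is avoidable in broad classes of markets, against a much stronger adversary.

Assume that more data never lowers the prediction gain and that processing data never raises it. We construct an anonymous rule that never overspends and is exactly Sybil-proof: in every market, no single seller profits from submitting processed versions of her data under any number of identities. In *diffuse* markets, where all sellers are small and no small group can cut a marginal contribution by more than a fraction $\eta$, each seller receives at least $1-\eta$ of her Shapley value. No Sybil-proof rule based on prediction gains can guarantee more. The rule also approaches the Shapley value, without smoothness or submodularity, when many small sellers of comparable size come from a few large exchangeable populations. A sampled version is exactly Sybil-proof in expectation. It attains these guarantees in polynomial time when groups of small gain have boundedly many members. By contrast, every gain-based Sybil-proof rule that is anonymous, additive and pays useless sellers nothing pays an exponentially small fraction of the Shapley value in every market.

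## 1 Introduction

**Why Is Paying Data Sellers Hard?** A marketplace that trains a model on many sellers' data must divide the proceeds. The Shapley value [17] is the standard fair division, but it takes the list of sellers as given. A seller can open more accounts and fill them with copies, noisy copies, overlapping fragments or encodings of what she owns. A rule under which none of this pays is called *Sybil-proof*.

**Why Do Existing Defenses Fall Short?** Agarwal, Dahleh and Sarkar [1] proved that an anonymous marketplace cannot both resist replication and always distribute all revenue. Their rule discounts a seller exponentially in her total similarity to the others. Honest datasets about the same quantity are similar, so in a large market almost nothing may be paid out. They left open which robust rule best preserves balance.

**What Does the Impossibility Leave Open?** Its proof uses sellers with identical data. In many markets, diminishing returns instead build up over thousands of sellers, no few of whom make anyone redundant. A marketplace can exploit this difference. However many accounts a seller opens, together they are no more informative than she is. It therefore suffices to guard against groups of accounts whose *joint gain* is small, without ever deciding who owns them.

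### 1.1 Overview of Contributions

**An Exactly Sybil-Proof Rule.** Unless one seller is dominant, we pay each seller the least Shapley value she would have if a group of rivals of small joint gain were partly deleted and partly made public. The resulting *guarded Shapley value* is Sybil-proof in every market with a monotone gain (Theorem 5.1).

**The Price of Robustness.** In diffuse markets the rule pays everyone at least $1-\eta$ of her Shapley value, and this factor is optimal among gain-based rules (Theorem 5.2). This answers a seller-by-seller form of the question in [1] for these markets, with our stronger notion of robustness. The loss also vanishes for arbitrary monotone gains when small, comparable sellers come from a few large populations (Theorem 5.4).

**Limits on Other Designs.** Our rule is not additive, its running time is exponential in the ratio of seller sizes, and it gives a dominant seller everything. Each feature is forced, in the senses of Theorems 5.6 and 5.7 and Proposition 5.8.

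### 1.2 Motivating Example from Demand Forecasting

Let demand be $Y\sim\mathcal N(0,1)$. Each of $10{,}000$ stores observes $Y$ plus independent Gaussian noise of variance $99$. Any $k$ stores explain a fraction $k/(k+99)$ of the variance.

1. Under the Shapley value, a store that replicates enough earns about 100 times its honest payment.
2. Two stores have cosine similarity $0.01$, so the robust rule of [1] distributes about $2^{-100}$ of the revenue.
3. Leave-one-out payments distribute less than 1%.
4. Our rule, with $\tau=0.02$ and $L=2$, distributes more than 97%, by Proposition 5.3(c).

### 1.3 Literature Review

**Replication in Data Markets.** Han et al. [8] characterize the semivalues that resist exact replication in submodular games. Falconer et al. [7] study replication in regression markets. Lee et al. [11] prevent profitable regrouping of a fixed set of records, and leave a joint defense against regrouping and copying open. The closest work is by Burnat and Davidson [5], who cluster submissions using similarity or provenance evidence. Their exact guarantee requires that the attack leave the clusters and their representatives unchanged. We need no such evidence or condition.

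**False Names in Games and Mechanisms.** Yokoo et al. [20] introduced anonymity-proof solutions for games over declared skills. Lehrer [12] used the merging of two players to characterize the Banzhaf value. Knudsen and Østerdal [10] study splitting-proof core allocations. Mazorra and Della Penna [13] show that $M$ indistinguishable claimants can share at most $M/2^{M-1}$ of a reward. Pan et al. [15] show that Sybil-proofness forces winner-take-all allocation in single-parameter auctions, under standard axioms.

**Tools.** Smallest marginal contributions are in the spirit of Milnor's bounds on reasonable payoffs [14]. Our large-market analysis follows the diagonal heuristic of Aumann and Shapley [2]. We also use permutation sampling [6], secret sharing [3], Weber's representation of linear values [19], and the hidden-set method for query lower bounds [18].

## 2 The Model: Markets and Manipulations

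### 2.1 Markets

A *market* is a set $N$ of $M$ identities with a *gain* $v:2^N\to\mathbb R_+$ that is monotone and has $v(\emptyset)=0$. Here $v(S)$ is the improvement in prediction obtained from the data of $S$. We write $S+i$, $S-i$ and $v(i)$ for $S\cup\{i\}$, $S\setminus\{i\}$ and $v(\{i\})$.

Let $P_i$ be the set of predecessors of $i$ in a uniformly random order of $N$. Marginal contributions and Shapley values are
$$\Delta_i(S)=v(S+i)-v(S),\qquad \mathrm{Sh}_i=\mathbb E\,\Delta_i(P_i).$$

### 2.2 Sellers

**Definition 2.1.** A *manipulation* by $i\in N$ replaces her with a finite nonempty set $K$ of identities. It produces a market $v'$ on $(N-i)\cup K$ such that
$$v'(S)=v(S)\quad\text{and}\quad v'(S\cup K)\le v(S+i)\qquad\text{for all }S\subseteq N-i.\tag{1}$$

Sets containing only part of $K$ are constrained by monotonicity alone. This definition captures post-processing exactly.

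**Proposition 2.2.** *Let the gain be the reduction in Bayes risk for a prediction task. Submitting any randomized functions of one's own data under several identities is a manipulation. Conversely, every manipulation of every market arises in this way, for some task and data.*

See Appendix A for the proof. Definition 2.1 also covers splitting and copying under any learner whose gain is monotone and ignores duplicates. It does not cover processing that helps a suboptimal learner.

### 2.3 Marketplace

A *rule* assigns to every market payments $\psi(v)\in\mathbb R_+^N$ with $\sum_i\psi_i(v)\le v(N)$. Thus all rules in this paper depend on the data only through $v$. Payments are in units of gain, and are converted to money at a price per unit that does not depend on the submissions. A randomized algorithm with nonnegative outputs is judged by its expected payments.

## 3 Desirable Properties of Revenue Division

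**Property 3.1 (Sybil-Proof).** For every market $v$ and every manipulation $v'$ by a seller $i$,
$$\sum_{j\in K}\psi_j(v')\le\psi_i(v).$$

The market $v$ may already contain other sellers' false identities, so honest submission is a dominant strategy. For exact copies, this is the unilateral form of robustness to replication in [1], with zero error.

**Property 3.2 (Anonymity and Zero Element).** Relabeling identities relabels their payments. If $\Delta_i\equiv0$, then $\psi_i=0$.

**Property 3.3 ($c$-Fair).** A rule is *$c$-fair* on a class of markets if $\psi_i\ge c\,\mathrm{Sh}_i$ for every seller in every market of the class.

A $c$-fair rule distributes at least a fraction $c$ of the gain. Balance alone would be too weak a goal. Paying everything to the unique seller with the largest $v(i)$, and nothing in a tie, is already Sybil-proof and is balanced outside ties.

## 4 Marketplace Construction

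Fix a scale $\tau>0$, intended as an upper bound on the gain of one honest seller. The *radius* of $i$ is
$$\rho_i=\max\Big\{\tau,\ \max_{j\ne i}v(j)\Big\},$$
where an empty maximum is $0$. Seller $i$ is *dominant* if $v(i)>\rho_i$. There is at most one dominant seller.

An *edit* for $i$ is a pair $(D,R)$ with $R\subseteq D\subseteq N-i$ and $v(D+i)\le\rho_i$. It removes the identities in $D$ and makes the data of $R$ public.

**Definition 4.1 (Guarded Shapley Value).** If some seller is dominant, she receives $v(N)$ and the others receive nothing. Otherwise,
$$\psi_i^*(v)=\min_{\text{edits }(D,R)}\ \mathbb E\,\Delta_i\big((P_i\setminus D)\cup R\big).$$

In the second case the empty edit is available, so $\psi_i^*\le\mathrm{Sh}_i$. The undistributed gain then equals $\|\psi^*-\mathrm{Sh}\|_1$.

The sampled version has two more parameters, the positive integers $s$ and $L$. All parameters are fixed before data is submitted.

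**Algorithm 1: SHAPLEY-GUARD$(\tau,s,L)$**

1. If some seller is dominant, pay her $v(N)$ and stop.
2. Draw $s$ independent uniform orders of $N$. Let $P_i^1,\dots,P_i^s$ be the predecessor sets of $i$.
3. Pay $0$ to each seller who has an edit with $|D|=L$.
4. Pay every other seller
$$\hat\psi_i=\min_{\text{edits }(D,R)}\ \frac1s\sum_{t=1}^s\Delta_i\big((P_i^t\setminus D)\cup R\big).$$

The reason this works is that any edit available against a seller can be extended to include all of her false identities. The extension lines those identities up consecutively, so their marginal contributions sum to at most her own.

## 5 Main Results

### 5.1 Assumptions

Sybil-proofness needs none of the following assumptions. They are used for fairness.

**Assumption 1 (Small Sellers).** $v(i)\le\tau$ for all $i$.

**Assumption 2 (Weak Local Interaction).** For all $i$ and $S,P\subseteq N-i$ with $v((S\triangle P)+i)\le\tau$, we have $\Delta_i(S)\ge(1-\eta)\Delta_i(P)$.

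**Assumption 3 (Comparable Sizes).** Every set with gain at most $\tau$ has at most $L$ members.

**Assumption 4 (Populations).** $N$ is partitioned into populations of at least $\alpha M$ sellers each, and $v(S)$ depends only on how many members $S$ has in each population.

A market is *$(\tau,\eta)$-diffuse* if Assumptions 1 and 2 hold. Marginal contributions may still vary by an unbounded factor between distant coalitions. Assumption 4 holds, for example, for the Bayes gain under any loss when datasets are conditionally independent given the target and identically distributed within each population. The rule is not told the populations.

### 5.2 Robustness

**Theorem 5.1.** *For all $\tau,s,L$, both $\psi^*$ and the expected payments of Algorithm 1 are rules satisfying Properties 3.1 and 3.2. No run of the algorithm pays more than $v(N)$ in total.*

See Appendix A for the proof. The parameter $L$ does not limit the attacker's number of identities.

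### 5.3 Fairness in Revenue Division

**Theorem 5.2.** *Fix $\tau>0$ and $\eta\in(0,1)$.*

*(i) The rule $\psi^*$ is $(1-\eta)$-fair on $(\tau,\eta)$-diffuse markets. So is Algorithm 1, for every $s\ge1$, on those that also satisfy Assumption 3.*

*(ii) No Sybil-proof rule is $c$-fair on all $(\tau,\eta)$-diffuse markets for any $c>1-\eta$.*

Since $\psi^*$ does not depend on $\eta$, it is optimal for all $\eta$ at once. Part (ii) uses only submodular markets and a split into overlapping fragments. If gains are capped at $1$, as in [1], and $\tau<\eta$, its proof gives the bound $(1-\eta)/(1-\tau)$ instead.

**Proposition 5.3.** *Let Assumption 1 hold.*

*(a) Smooth gains. Let $v(S)=F(\sum_{i\in S}x_i)$, where $x_i\in\mathbb R_+^d$ and $\sum_{i\in N}x_i\in[0,1]^d$. Suppose that on $[0,1]^d$ each partial derivative of $F$ is at least $\lambda>0$ and is $\Lambda$-Lipschitz for $\ell_1$. Then the market is $(\tau,\Lambda\tau/\lambda^2)$-diffuse.*

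*(b) Bayesian linear regression. Let $Y\sim\mathcal N(0,I_d)$, let $X_i$ be $A_iY$ plus independent standard Gaussian noise, and let $v(S)=I(Y;X_S)$ in nats. Then the market is $(\tau,2\tau)$-diffuse, for all $d$, $M$ and matrices $A_i$.*

*(c) Concave learning curves. Let $v(S)=f(\sum_{i\in S}w_i)$, where $w_i\ge0$ and $f$ is concave and nondecreasing on $\mathbb R_+$. Then $\psi^*$ distributes at least $v(N)-\tau$. Under Assumption 3, so does every run of Algorithm 1.*

Gains such as classification accuracy can be too irregular for Assumption 2. With exchangeable sellers, averaging over orders removes the irregularity.

**Theorem 5.4.** *Let Assumptions 1, 3 and 4 hold, and let $\varepsilon\in(0,1)$. There is an integer*
$$h=O\Big(\frac{L^2}{\alpha\varepsilon^2}\log\frac{2L}{\alpha\varepsilon}\Big),$$
*independent of $M$ and $v$, with the following property. If $M\ge2h$ and $A_\ell$ denotes the first $\ell$ sellers in a random order, then*
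$$\sum_i\psi_i^*\ \ge\ \mathbb E\big[v(A_{M-h})-v(A_h)\big]-\varepsilon v(N).$$
*In particular, if all marginal contributions are at most $\delta v(N)$, then for every $M$,*
$$\|\psi^*-\mathrm{Sh}\|_1\le(\varepsilon+2h\delta)\,v(N).$$

For fixed $L$ and $\alpha$, the fraction lost therefore tends to zero with $\delta$, uniformly over monotone gains. See Appendix B for the proofs of this subsection.

### 5.4 Efficiency

**Theorem 5.5.** *Algorithm 1 evaluates $v$ at most $O(s(2M)^{L+1})$ times. Under Assumptions 1 and 3,*
$$\mathbb E\,\hat\psi_i\ \ge\ \psi_i^*-v(N)\sqrt{L\ln(2M)/(2s)}.$$
*A $(\tau,\eta)$-diffuse market with $\eta<1$ and all $v(i)\ge\tau/\kappa$ satisfies Assumption 3 with $L=\lfloor\kappa/(1-\eta)\rfloor$.*

One sampled order suffices for Theorem 5.2(i). For Theorem 5.4, a value of $s$ polynomial in an upper bound on the honest market size makes the sampling loss negligible. The exponential dependence on $\kappa$ cannot be removed.

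**Theorem 5.6.** *Fix $\tau>0$, $\eta\in(0,1)$ and an integer $\kappa\ge2$. Consider a randomized Sybil-proof algorithm that accesses $v$ by evaluations and is $3/4$-fair on $(\tau,\eta)$-diffuse markets with all $v(i)\ge\tau/\kappa$. On some such market with $O(\kappa/\eta)$ sellers, some run makes more than $e^{\kappa/4}/25$ evaluations.*

See Appendix C for both proofs.

### 5.5 Necessity of the Design Choices

**Theorem 5.7.** *Let a rule satisfy Properties 3.1 and 3.2 and be additive, meaning $\psi(u+v)=\psi(u)+\psi(v)$. Then in every market with $M$ sellers,*
$$\psi_i\le M\,(3/4)^{\lfloor(M-1)/2\rfloor}\,\mathrm{Sh}_i.$$

**Proposition 5.8.** *For all $b,\varepsilon,\eta\in(0,1)$, the following holds for sufficiently small $\tau$. Let a Sybil-proof rule be $c$-fair on $(\tau,\eta)$-diffuse markets. Consider the additive market with $n$ sellers of gain $1/n$ and one seller of gain $b$. As $n\to\infty$, the rule pays the last seller at least $c(1-\varepsilon)^2-o(1)$.*

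The total gain here is $1+b$, and $b$ can be tiny. So a nearly fair rule must give such a seller nearly everything. See Appendix D for both proofs.

## 6 Conclusion

**Modeling Contributions.** Condition (1) treats copying, splitting, noising and encoding as one kind of manipulation. It shifts attention from the similarity of pairs of datasets to the joint gain of groups.

**Technical Contributions.** With Shapley's other axioms in place, additivity forces an exponential penalty in every market. Without additivity, exact Sybil-proofness costs a fraction $\eta$ in diffuse markets, and no rule guarantees less.

**Future Work.** Our rule does not deter collusion among distinct sellers, or attacks that harm others without benefiting the attacker. It also leaves unpaid any value that a small group of rivals can replace. Computationally, a gap remains between $e^{\Omega(\kappa)}$ and $M^{O(\kappa)}$ evaluations.

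## Appendix A: Robustness

**Proof of Proposition 2.2.** A Bayes predictor can ignore data, so the gain is monotone. It can also simulate the seller's processing, which gives (1); see [4].

For the converse, take $K$ disjoint from $N$. For $S\subseteq N$ and $T\subseteq K$, let $u(S\cup T)$ equal $v(S)$ if $i\in S$, and $v'(S\cup T)$ otherwise. By (1), $u$ is monotone. Its level sets give $u=\sum_z c_zu_z$, with $c_z>0$ and each $u_z$ monotone and $\{0,1\}$-valued.

Let the $Y_z$ be independent uniform bits. For each $z$ and each set $A$ with $u_z(A)=1$, give the members of $A$ fresh uniform bits conditioned to sum to $Y_z$ modulo $2$. A set $B$ learns $Y_z$ if $u_z(B)=1$, and otherwise learns nothing about it. Under the loss $\sum_z2c_z\mathbf 1[\hat Y_z\ne Y_z]$, the gain is therefore $u$.

Finally, give $i$ all the bits of $K$ as well. This changes no gains, and makes the data of $K$ a function of hers. ∎

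**Proof of Theorem 5.1.** Nonnegativity and Property 3.2 are immediate. If no seller is dominant, the empty edit bounds each payment by an average of ordinary marginal contributions. These sum to $v(N)$ along every order, which proves the budget claim.

Let $v'$ be a manipulation by $i$, with $K=\{j_1,\dots,j_k\}$. By (1), each $j\in K$ satisfies
$$v'(j)\le v(i),\qquad \rho'_j\ge\rho_i.\tag{2}$$

*Case 1: $i$ is dominant in $v$.* She already receives $v(N)$, and the total gain of $v'$ is no larger.

*Case 2: another seller is dominant in $v$.* By (2), that seller's radius does not increase. She remains dominant, and $K$ receives nothing.

*Case 3: nobody is dominant in $v$.* By (2), no member of $K$ is dominant in $v'$. If someone else is, $K$ receives nothing. So assume nobody is.

If Step 3 applies to $i$ with a set $D$, it applies to every $j\in K$, because $v'(D+j)\le v(D+i)\le\rho'_j$. So assume it does not apply to $i$.

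For every tuple $\mathbf P=(P^1,\dots,P^s)$ of subsets of $N-i$, fix an edit $(D,R)$ attaining $i$'s minimum in Step 4 for that tuple. Put $S^t=(P^t\setminus D)\cup R$ and $K_a=\{j_1,\dots,j_a\}$, and define
$$H_a(\mathbf P)=\frac1s\sum_t\big[v'(S^t\cup K_a)-v'(S^t\cup K_{a-1})\big]\ \ge0.$$

In the manipulated market, let $\mathbf P_a$ consist of the predecessor sets of $j_a$ with all members of $K$ removed. Let $(D,R)$ be the edit fixed for $\mathbf P_a$. Then
$$\big(D\cup(K-j_a),\ R\cup K_{a-1}\big)$$
is an edit for $j_a$, since $v'(D\cup K)\le v(D+i)\le\rho_i\le\rho'_{j_a}$. It turns her $t$-th predecessor set into $S^t\cup K_{a-1}$. Hence $j_a$ is paid at most $H_a(\mathbf P_a)$, whether or not Step 3 applies to her.

A uniform order restricted to $(N-i)+j_a$ is uniform. So every $\mathbf P_a$ has the law of $i$'s tuple $\mathbf P$ in the original market. The expected payment to $K$ is thus at most
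$$\mathbb E\sum_aH_a(\mathbf P)=\mathbb E\,\frac1s\sum_t\big[v'(S^t\cup K)-v'(S^t)\big]\le\mathbb E\,\frac1s\sum_t\Delta_i(S^t)=\mathbb E\,\hat\psi_i.$$

For $\psi^*$, use the same computation with a single random predecessor set and the fixed edit that attains the minimum in Definition 4.1. ∎

## Appendix B: Fairness

**Proof of Theorem 5.2.** (i) By Assumption 1, nobody is dominant and all radii equal $\tau$. An edit changes a predecessor set only within $D$. By Assumption 2, it preserves at least $1-\eta$ of each marginal contribution. Under Assumption 3, Step 3 never applies.

(ii) Fix $\theta\in(0,\eta)$. Set $q=(1-\eta)/(1-\theta)$, $\beta=1-q$ and $V=\tau/\beta$. In the market $v(S)=V(1-q^{|S|})$ with $M$ sellers, some seller $i$ receives at most $V/M$.

Split her into $k$ identities that share a common core. Precisely, let $a=1/(\theta+(1-\theta)k)$ and $v'(S)=V(1-q^{w(S)})$, where
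$$w(S)=|S\setminus K|+a\theta\,\mathbf 1[S\cap K\ne\emptyset]+a(1-\theta)|S\cap K|.$$
Since $w(K)=1$, this is a manipulation. Both gains are increasing concave functions of monotone submodular functions, so both are submodular.

We check that $v'$ is diffuse. We have $v'(T)\le\tau$ exactly when $w(T)\le1$, which covers all singletons. If $w(S\triangle P)\le1$, subadditivity gives $w(S)\le w(P)+1$. A marginal contribution to $S$ equals $Vq^{w(S)}(1-q^{z})$, where $z=1$ outside $K$ and $z\in\{a,(1-\theta)a\}$ inside $K$. By concavity, $1-q^{(1-\theta)a}\ge(1-\theta)(1-q^a)$. So Assumption 2 holds with factor $q(1-\theta)=1-\eta$.

Generate the random order by independent uniform arrival times [16]. For $j\in K$, count only orders in which $j$ is first within $K$:
$$\mathrm{Sh}_j(v')\ge V(1-q^a)\int_0^1(1-p)^{k-1}(1-\beta p)^{M-1}\,dp\ge\frac{Va\beta}{k+\beta(M-1)}.$$
The last step uses $1-q^a\ge a\beta$ and $1-\beta p\ge(1-p)^\beta$.

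Fairness and Sybil-proofness now give
$$\frac VM\ge\frac{ckVa\beta}{k+\beta(M-1)}.$$
Letting $M\to\infty$ gives $c\le1/(ka)=1-\theta+\theta/k$. Let $k\to\infty$ and then $\theta\uparrow\eta$. For gains capped at $1$, choose $\theta$ so that $\beta=\tau$ instead. ∎

**Proof of Proposition 5.3.** For (a) and (b), let $D=S\triangle P$, so that $v(D)\le\tau$.

(a) The lower bound on the derivatives gives $\|\sum_{j\in D}x_j\|_1\le\tau/\lambda$. Write $\Delta_i(S)$ and $\Delta_i(P)$ as integrals of $x_i\cdot\nabla F$ along parallel segments. At corresponding points, each partial derivative differs by at most $\Lambda\tau/\lambda$. This is at most a fraction $\Lambda\tau/\lambda^2$ of its value.

(b) Put $J_S=\sum_{j\in S}A_j^\top A_j$, so that $v(S)=\frac12\ln\det(I+J_S)$. From $v(D)\le\tau$ we get $J_D\preceq(e^{2\tau}-1)I$. Hence $I+J_S\preceq e^{2\tau}(I+J_P)$. Now
$$\Delta_i(S)=\tfrac12\ln\det\big(I+A_i(I+J_S)^{-1}A_i^\top\big).$$
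Applying $\ln(1+cx)\ge c\ln(1+x)$, valid for $c\in[0,1]$ and $x\ge0$, to the eigenvalues gives $\Delta_i(S)\ge e^{-2\tau}\Delta_i(P)$.

(c) Write $w(S)=\sum_{j\in S}w_j$ and let $\omega=\max\{w(T):v(T)\le\tau\}$. An edit adds weight at most $\omega$ to $P_i$. By concavity, the edited marginal contribution is at least
$$f(\omega+w(P_i)+w_i)-f(\omega+w(P_i)).$$
Along any order these terms sum to $f(\omega+w(N))-f(\omega)\ge v(N)-\tau$. ∎

**Proof of Theorem 5.4.** Let population $N_a$ have size $f_aM$. There are at most $1/\alpha$ populations. Set
$$\gamma=\frac{\varepsilon}{4L},\qquad x=\frac{\alpha\gamma^2}{8},\qquad h=\Big\lceil\frac1x\ln\frac{8}{\alpha x\varepsilon}\Big\rceil.$$
Call a set $A$ *representative* if $|A\cap N_a|-L\ge(1-\gamma)f_a|A|$ for all $a$. Summing over $a$ shows that this forces $L\le\gamma M$. Let $G_i$ be the event that the predecessors and the successors of $i$ are both representative.

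*Step 1: an edit barely reduces the probability of representative counts.* Fix $i$ and an edit $(D,R)$. Let $m_a,k_a,r_a$ be the population counts of $N-i$, $D$ and $R$. Their totals are $m=M-1$, $k\le L$ and $r$.

Take a count vector $c$, with total $\ell$, for which $G_i$ holds. The probabilities that $P_i$ and $(P_i\setminus D)\cup R$ have counts $c$ are, respectively,
$$\mu(c)=\frac{\prod_a\binom{m_a}{c_a}}{M\binom m\ell},\qquad \mu'(c)=\frac{\prod_a\binom{m_a-k_a}{c_a-r_a}}{(M-k)\binom{m-k}{\ell-r}}.$$
With $(y)_j=y(y-1)\cdots(y-j+1)$, their ratio is
$$\frac{\mu'(c)}{\mu(c)}=\frac{(M)_k}{(\ell)_r\,(m-\ell)_{k-r}}\prod_a\frac{(c_a)_{r_a}\,(m_a-c_a)_{k_a-r_a}}{(m_a)_{k_a}}.$$
Representativeness gives
$$(c_a)_{r_a}\ge\big((1-\gamma)f_a\ell\big)^{r_a},\qquad (m_a-c_a)_{k_a-r_a}\ge\big((1-\gamma)f_a(m-\ell)\big)^{k_a-r_a}.$$
Also $(M)_k\ge((1-\gamma)M)^k$. In the denominators, use $(y)_j\le y^j$ and $m_a\le f_aM$. The ratio is then at least $(1-\gamma)^{2k}\ge1-\varepsilon/2$.

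Marginal contributions are nonnegative and depend only on counts. Since the bound holds for every edit,
$$\psi_i^*\ge(1-\varepsilon/2)\,\mathbb E\big[\Delta_i(P_i)\mathbf 1_{G_i}\big].\tag{3}$$

*Step 2: a random order is representative away from its ends.* For $\ell\ge h$ we have $\gamma f_a\ell/2\ge4/\gamma\ge L$. So an $\ell$-set is representative unless some population count is below $(1-\gamma/2)f_a\ell$. For a uniform $\ell$-set and a given population, this has probability at most $e^{-x\ell}$ by the Chernoff bound, which also holds for sampling without replacement [9].

Therefore all prefixes and suffixes of length at least $h$ are representative, except with probability at most
$$\frac2\alpha\sum_{\ell\ge h}e^{-x\ell}\le\frac{4e^{-xh}}{\alpha x}\le\frac\varepsilon2.$$
In that event, $G_i$ holds for all sellers in positions $h+1,\dots,M-h$. Their marginal contributions sum to $v(A_{M-h})-v(A_h)$, which lies in $[0,v(N)]$. Summing (3) over $i$ proves the first claim.

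If marginal contributions are at most $\delta v(N)$, this difference is at least $(1-2h\delta)v(N)$. That gives the second claim for $M\ge2h$. For $M<2h$ it is trivial, since $v(N)\le M\delta v(N)$. ∎

## Appendix C: Efficiency

**Proof of Theorem 5.5.** Evaluate $v$ on all sets of size at most $L+1$. If Step 3 does not apply to $i$, monotonicity shows that all her edits have $|D|\le L-1$. There are at most $(2M)^{L-1}$ such edits, and each costs $2s$ evaluations.

Each average in Step 4 is a mean of $s$ independent variables in $[0,v(N)]$. By Hoeffding's lemma [9], the expected largest downward deviation among $B$ such means is at most $v(N)\sqrt{\ln B/(2s)}$. This gives the second claim.

For the last claim, let $v(T)\le\tau$ and add the members of $T$ one at a time. Assumption 2 with $P=\emptyset$ shows that each contributes at least $(1-\eta)\tau/\kappa$. ∎

**Proof of Theorem 5.6.** Rescale so that $\tau=\kappa$. Take a set $H$ of $n=\lceil40\kappa/\eta\rceil$ labels and a disjoint set $G$ of $m=\lceil20n/\kappa\rceil$ labels. Put
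$$\chi(p)=\min\{1,\max\{0,2p-\tfrac12\}\},\qquad p_S=|S\cap H|/n.$$
For $i\in G$, define a market on $(G-i)\cup H$ by
$$u_i(S)=\kappa|S\cap G|+|S\cap H|-\kappa\chi(p_S).$$
Its singleton gains are $1$ or $\kappa$. Marginal contributions equal $\kappa$ on $G-i$ and lie in $[1-\eta/20,1]$ on $H$. So $u_i$ belongs to the stated class, and each member of $H$ receives at least $\frac34\cdot\frac{19}{20}$ in expectation. Suppose that every run on every $u_i$ makes at most $e^{\kappa/4}/25$ evaluations.

Choose a uniform set $K\subseteq H$ of size $2\kappa$. Let $v_K$ be the additive market with weight $\kappa$ on each member of $G$ and weight $1$ on each member of $H\setminus K$. On $(G-i)\cup H$, define
$$v'(S)=\operatorname{median}\{v_K(S\setminus K),\ u_i(S),\ v_K(S\setminus K)+\kappa\}.$$
This is monotone. If $S\cap K=\emptyset$, then $u_i(S)\le v_K(S)$, so $v'(S)=v_K(S)$. Thus $v'$ is a manipulation of $v_K$ that replaces $i$ by $K$.

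We have $v'(S)=u_i(S)$ exactly when $0\le|S\cap K|-\kappa\chi(p_S)\le\kappa$. Checking the three linear pieces of $\chi$ shows that this holds whenever
$$\big||S\cap K|-2\kappa p_S\big|\le\kappa/2.$$
Fix $S$ and $j\in H$. Conditioning on $j\in K$ moves the mean of $|S\cap K|$ from $2\kappa p_S$ by at most $1$. Hoeffding's inequality for the other $2\kappa-1$ draws gives
$$\Pr[v'(S)\ne u_i(S)\mid j\in K]\le2e^{-(\kappa/2-1)^2/\kappa}\le6e^{-\kappa/4}.$$

Now fix the algorithm's coins, which fixes its queries and payments on $u_i$. Given $j\in K$, the run on $v'$ is identical with probability at least $19/25$. Summing over $j$ and averaging over the coins, the expected payment to $K$ in $v'$ is at least
$$2\kappa\cdot\tfrac{19}{25}\cdot\tfrac34\cdot\tfrac{19}{20}>1.08\,\kappa.$$
By Sybil-proofness, $\mathbb E_K\,\psi_i(v_K)>1.08\,\kappa$ for every $i\in G$. But the total gain of $v_K$ is at most $\kappa m+n\le1.05\,\kappa m$, a contradiction. ∎

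## Appendix D: Necessity of the Design Choices

**Proof of Theorem 5.7.** Additivity and nonnegativity make $\psi_i$ positively homogeneous. It therefore extends linearly to all set functions that vanish at $\emptyset$. The extension is zero whenever $\Delta_i\equiv0$, because such a function is a difference of two markets with that property: add a large multiple of $|S-i|$. So $\psi_i$ is a linear function of $i$'s marginal contributions, as in [19]. By anonymity,
$$\psi_i(v)=\sum_{\ell=0}^{M-1}a_{M,\ell}\,\bar\Delta_{i,\ell},$$
where $\bar\Delta_{i,\ell}$ is the average of $\Delta_i$ over $\ell$-sets. The market $\mathbf 1[|S|>\ell]$ pays each seller $a_{M,\ell}$, so $0\le a_{M,\ell}\le1$. The Shapley coefficients all equal $1/M$. It thus suffices to prove, for $M\ge3$,
$$\max_\ell a_{M,\ell}\le\tfrac34\max_\ell a_{M-2,\ell}.$$

Fix $\ell$ and put $b=M-1-\ell$. Let $p_z$ be the probability that a uniform $\ell$-subset of $M-1$ elements contains exactly $z$ of two marked elements. The vector $(p_0,p_1,p_2)$ is proportional to $(b(b-1),\,2\ell b,\,\ell(\ell-1))$, so $p_1^2\ge4p_0p_2$.

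Some $p_z$ is at least $4/9$. Otherwise $p_0+p_2>5/9$ and $(4/9-p_0)(4/9-p_2)>0$. These give $p_0p_2>4/81$ and hence $p_1>4/9$, a contradiction.

For this $z$, put $u=\ell-z$. Since $p_z>0$, we have $0\le u\le M-3$. In the market $\mathbf 1[|S|>u]$ with $M-2$ sellers, replace one seller by three identities $K$. Let $v'(S)=1$ if $|S\setminus K|>u$, or if $|S\setminus K|=u$ and $|S\cap K|>z$. Let $v'(S)=0$ otherwise.

This is a manipulation. Each new identity contributes $1$ to a fraction $p_z$ of the $\ell$-sets and nothing to any other set. Hence $a_{M-2,u}\ge3p_za_{M,\ell}\ge\frac43a_{M,\ell}$. ∎

**Proof of Proposition 5.8.** Let $a=b/3$. Choose a $C^2$ function $\sigma$ that vanishes on $(-\infty,0]$ and satisfies $0\le\sigma'\le1-\varepsilon$, with $\sigma'=1-\varepsilon$ on $[\varepsilon a,a]$ and $\sigma'=0$ on $[2a,\infty)$. Put
$$F(x,y)=x+ay+\sigma\big((1+a)y-x\big).$$
Then $F_x\ge\varepsilon$, $F_y\ge a$, $F(x,0)=x$ and $F(x,1)\le x+b$ on $[0,1]^2$.

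Replacing the large seller by $n$ identities $K$, with
$$v'(S)=F\big(|S\setminus K|/n,\ |S\cap K|/n\big),$$
is therefore a manipulation. By Proposition 5.3(a), $v'$ is $(\tau,\eta)$-diffuse once $\tau$ is small enough and $n$ is large enough for that $\tau$.

For independent $U\sim\mathrm{Bin}(n,p)$ and $W\sim\mathrm{Bin}(n-1,p)$,
$$\sum_{j\in K}\mathrm{Sh}_j(v')=\int_0^1 n\,\mathbb E\Big[F\big(\tfrac Un,\tfrac{W+1}n\big)-F\big(\tfrac Un,\tfrac Wn\big)\Big]\,dp.$$
By the law of large numbers and bounded convergence, this tends to $\int_0^1F_y(p,p)\,dp$. For $p\ge\varepsilon$ we have $F_y(p,p)\ge\sigma'(ap)=1-\varepsilon$, so the limit is at least $(1-\varepsilon)^2$. Fairness in $v'$ and Sybil-proofness give the claim. ∎
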